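# Reversible Event Concealment Is Decidable Under Free Deletions and Replacements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a defensive function can hide a secret event from an eavesdropper who is unaware of the defense, while an operator who receives the same output recovers the true observations with bounded delay. The system is a live non-deterministic finite automaton without unobservable cycles. The defensive function may delete any observed event or replace it with any string of at most $k$ events from a given set. We obtain a decidable necessary and sufficient condition, with no bound on delay or memory fixed in advance. It compares the components of the diagnoser with those of its non-secret part through growth rates, matchings of exits, and ideal classes in number fields. When it holds, a finite-state defender and decoder can be computed. When the permitted replacements depend on the event, we show only that the problem contains the stability problem for switched positive linear systems.

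## I. Introduction

Obfuscation protects a discrete event system (DES) by editing its output [1], [2]. Duan, Hadjicostis and Li [3] apply this idea to secret events. Their defensive function is *C-enforcing* if it can keep the output consistent with a secret-free execution, and they give separate necessary and sufficient conditions for this property. They also observe that concealability and diagnosability are opposed.

C-enforceability does not require the output to remain useful: deleting every event satisfies it. However, the eavesdropper of [3] does not know that the defense exists, whereas the operator does. One output could therefore conceal the event from the former and tell the latter everything. We ask when this is possible. In other words, *when can all the behavior of a system be encoded, online and with bounded decoding delay, in its own secret-free behavior?*

Obfuscators with a prescribed utility requirement are synthesized in [4] and, together with a decoder, in [5]. Such methods apply once a specification, and hence a delay, is fixed. They do not decide whether some delay works. Constrained coding treats unconstrained sources [6] and particular pairs of equal capacity [7]. For mixing shifts of equal entropy, Boyle, Marcus and Trow [8] showed that an ideal class governs finite-delay (right-closing) equivalence. Xi and Xiong [9] found the corresponding invariant for Lipschitz equivalence of self-similar sets, whose embeddings are studied in [10]. These coding and geometric results concern strongly connected structures. The diagnoser of an unconcealable system is never strongly connected, because a revealed secret stays revealed.

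Our contributions are the following.

(i) For defensive functions that delete and replace freely, we characterize and decide the existence of a reversible concealing strategy, and show that finite memory suffices (Theorem 2).

(ii) To this end, we decide finite-delay encodability between arbitrary live deterministic automata. Equivalently, we decide bi-Lipschitz embeddability between closed $\omega$-regular languages (Theorem 1). To our knowledge, this is new for automata that are not strongly connected.

(iii) We show that event-dependent replacement constraints can express the stability of switched positive linear systems (Proposition 1). We do not decide that case.

## II. Preliminaries

### A. System Model

We write $u\le v$ if $u$ is a prefix of $v$, and $x\wedge y$ for the longest common prefix of two finite or infinite strings. The prefix of $x$ of length $n$ is $x[n]$, with $x[n]=\varepsilon$ for $n\le0$.

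As in [3], the system is a non-deterministic finite automaton $G=(X,E,f,x_0)$ with observable events $E_o$, natural projection $P$, and an unobservable secret event $s$. It is live and has no unobservable cycle. Let $L=P(L(G))$, and let $N\subseteq L$ consist of the projections of executions without $s$. Then $G$ is concealable exactly when $N=L$.

The diagnoser $G_d$ [3], [11] is a live deterministic automaton generating $L$. A string of $L$ belongs to $N$ if and only if it leads $G_d$ to a non-secret state.

### B. Trees and Components

A *tree* is a nonempty, prefix-closed, live language $K$ over a finite alphabet. The set $\partial K$ consists of the infinite strings all of whose prefixes are in $K$. The *cylinder* $[w]$ consists of those that begin with $w$.

Consider a live deterministic finite automaton. Let $q\cdot w$ be the state reached from $q$ by $w$, and let $T_q$ be the tree generated from $q$. A *component* is a strongly connected component that contains a cycle, and its states are *recurrent*. A component is *below* $A$ if it is reachable from $A$ and different from $A$.

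For $q\in A$, a string is *inner* if its run from $q$ stays in $A$. The inner strings form a tree $I_q$. Let $\lambda_A$ be the Perron eigenvalue of the matrix counting the transitions of $A$. We use these facts from Perron–Frobenius theory [12, Ch. 4]:

- There are $\Theta(\lambda_A^n)$ inner strings of length $n$.
- There are $\Theta(\lambda_A^n)$ loops of length $n$ at $q$ when $n$ is a large multiple of the period of $A$.
- We have $\lambda_A=1$ exactly when $A$ is a simple cycle. We then call $A$ a *cycle* and denote its length by $|A|$.

A *frontier* from $q$ is a finite set $W\subseteq T_q$ of strings that lead to recurrent states, none being a prefix of another. Let $[W]$ be the union of its cylinders, and let $c(W)$ be the multiset of components that its strings reach.

The strings from $q$ that stop at the first recurrent state of their run form a frontier whose cylinders partition $\partial T_q$. Its multiset is denoted by $\mathrm{En}(q)$. An *exit string* from $q\in A$ is a string that leaves $A$ and stops at the first recurrent state outside $A$. The multiset $\mathrm{Ex}(A)$ is the sum of $\mathrm{En}(q')$ over all transitions leaving $A$, where $q'$ is the target of the transition. Its members are below $A$.

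## III. Reversible Concealment Formulation

### A. Reversible Strategies

A defensive function assigns to each $t\in E_o$ a set $D(t)$ of permitted outputs. A *strategy* is a map $\varphi:L\to E_o^*$ with $\varphi(\varepsilon)=\varepsilon$ and $\varphi(wt)\in\varphi(w)D(t)$.

**Definition 1.** A strategy is *concealing* if $\varphi(L)\subseteq N$. It is *reversible* if there is a delay $d$ such that, for all $w,w'$,
$$\varphi(w)\le\varphi(w')\ \Longrightarrow\ |w|-|w\wedge w'|\le d. \tag{1}$$

Thus the output determines all but the last $d$ observations. Taking $w'\le w$ in (1) shows that at most $d$ consecutive events are deleted.

### B. Comparison with C-Enforceability and Diagnosability

A concealing strategy witnesses that $D$ is C-enforcing. If it is also reversible, the operator can run any estimator on the decoded prefix. In particular, a diagnosable secret remains diagnosable for the operator, with at most $d$ further observations, although the eavesdropper never detects it.

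### C. Problem Statement

For $R\subseteq E_o$ and $k\ge1$, the *free* defensive function is
$$D_{R,k}(t)=\{u\in R^*:|u|\le k\}\qquad(t\in E_o).$$
For $k=1$, this is the function of [3, Sec. V-A] with $E_R=R\cup\{\varepsilon\}$ and $E_I=\emptyset$. Larger values of $k$ allow additional output events.

**Problem 1.** Given $G$, $R$ and $k$, determine whether $D_{R,k}$ admits a reversible concealing strategy.

## IV. Verification of Reversible Concealment

In this section, we first reduce Problem 1 to a comparison of two deterministic automata. We then treat a single pair of components with equal growth, and finally arbitrary automata.

### A. Encoders and the Cover Automaton

**Definition 2.** An *encoder* between trees is a map $\varphi:K\to K'$ satisfying (1) for some $d$, such that $\varphi(\varepsilon)=\varepsilon$ and $\varphi(wt)$ extends $\varphi(w)$ by at most one letter. An *embedding* between sets of infinite strings is a map $\Psi$ for which there is a constant $\Delta$, its *distortion*, with
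$$\big|\,|\Psi x\wedge\Psi y|-|x\wedge y|\,\big|\le\Delta\qquad(x\ne y).$$

Embeddings are exactly the bi-Lipschitz maps for the metric $2^{-|x\wedge y|}$. They are closed under composition, and prefixing a fixed string is an embedding.

**Lemma 1.** Let $\varphi:K\to K'$ be an encoder with delay $d$.

1. It induces a continuous injection $\Phi:\partial K\to\partial K'$.
2. Each nonempty fiber $\varphi^{-1}(u)$ has the form $zY$, where the strings of $Y$ have length at most $d$. In particular, the fibers have bounded size.
3. For each $w\in K$, the map $\varphi_w$ defined by $\varphi(wv)=\varphi(w)\varphi_w(v)$ is an encoder.

Conversely, an embedding $\Psi:\partial K\to\partial K'$ with distortion $\Delta$ yields an encoder that deletes the first $\Delta$ letters and no others.

*Proof:* Since at most $d$ consecutive letters are deleted, $\Phi x=\lim_n\varphi(x[n])$ is infinite and depends continuously on $x$. If $\Phi x=\Phi y$, then (1) gives $|x\wedge y|\ge n-d$ for all $n$, so $x=y$. For part 2, take $z$ to be the longest common prefix of the fiber and apply (1). Part 3 is immediate.

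For the converse, put $\varphi(w)=(\Psi x)[|w|-\Delta]$, which does not depend on $x\in[w]$. Suppose that $\varphi(w)\le\varphi(w')$ and $|w|>\Delta$. Then $|w'|\ge|w|$, and any $x\in[w]$ and $x'\in[w']$ agree on $|w|-2\Delta$ letters. Hence (1) holds with $d=2\Delta$. ◇

The *cover automaton* $G_c$ has the non-secret states of $G_d$ as states and the strings of $R^k$ as letters. Its transitions are inherited from $G_d$. States without outgoing transitions are then removed repeatedly, so that $G_c$ is live.

**Lemma 2.** The function $D_{R,k}$ admits a reversible concealing strategy if and only if the initial state survives in $G_c$ and there is an encoder $L\to L(G_c)$.

*Proof:* Such an encoder, read over $R$, is a reversible concealing strategy.

Conversely, let $\varphi$ be such a strategy, and truncate $\varphi(w)$ to a string $\varphi'(w)$ whose length is the largest possible multiple of $k$. Then $\varphi'$ grows by at most one block per event. Deletions are bounded and $L$ is live, so $\varphi(w)$ has arbitrarily long extensions in $N\cap R^*$. Hence $\varphi'(w)\in L(G_c)$.

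Suppose that $\varphi'(w)\le\varphi'(w')$ and $|w|\ge k(d+1)$. Remove the last $k(d+1)$ letters of $w$ to obtain $w_0$. These letters produce at least $k$ outputs, so $\varphi(w_0)\le\varphi'(w)\le\varphi(w')$. Applying (1) to $w_0,w'$ shows that $\varphi'$ has delay $d+k(d+1)$. ◇

From now on, $A$ denotes a component of a source automaton and $B$ a component of a target automaton. Both automata are live and deterministic.

### B. Components with Equal Growth

Let $\lambda=\lambda_A>1$, let $r$ be a positive right eigenvector of $A$, and let $q\in A$. The formula
$$\mu[w]=\lambda^{-|w|}r_{q\cdot w}$$
defines a measure on $\partial I_q$. Let $\Gamma_A\subset\mathbb R$ be the additive group generated by the measures of cylinders.

For all large $n$, the inner strings of length $n$ that extend a fixed inner string reach the same states as all inner strings of length $n$. Therefore *the measures of the clopen subsets of any nonempty clopen set generate $\Gamma_A$*. In particular, changing $q$ or $r$ only multiplies $\Gamma_A$ by a positive number. For $\lambda_A=\lambda_B>1$, we write $A\sim B$ if $\Gamma_A=\gamma\Gamma_B$ for some $\gamma>0$.

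Let $\ell$ be a multiple of the period, let $\theta=\lambda^\ell$, and let $Q$ be the cyclic class of $q$. The $\ell$-step matrix $M$ on $Q$ is primitive, with Perron eigenvalue $\theta$ and eigenvector $r|_Q$. By additivity of $\mu$,
$$\Gamma_A=\bigcup_{n\ge0}\theta^{-n}\sum_{i\in Q}\mathbb Z r_i, \tag{2}$$
and the union is increasing. After scaling, $\Gamma_A$ is thus a fractional ideal of $\mathbb Z[\theta,\theta^{-1}]$, and $\sim$ is equality of ideal classes.

The next two lemmas adapt the results of [8], [9] to our encoders. The maximal-density argument in the first follows an idea of Cooper and Pignataro [13]. We denote the eigenvector and measure of $B$ by $r'$ and $\nu$.

**Lemma 3.** Let $\lambda_A=\lambda_B>1$, $q\in A$ and $p\in B$. If $\varphi:I_q\to I_p$ is an encoder, then $A\sim B$, and $\Phi(\partial I_q)$ contains a cylinder of $\partial I_p$.

*Proof:* For $u\in I_p$, put $\kappa(u)=\mu(\Phi^{-1}[u])/\nu[u]$. The set $\Phi^{-1}[u]$ is the union of the cylinders $[w]$ with $\varphi(w)=u$. If it is nonempty, then $\varphi^{-1}(u)=zY$ as in Lemma 1, with $|z|\ge|u|-d$. Hence
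$$\kappa(u)=\lambda^{|u|-|z|}g,$$
where $g$ depends only on $q\cdot z$, $Y$ and $p\cdot u$, and so ranges over a finite set. Thus $\kappa$ has only finitely many values that are at least $\kappa(\varepsilon)>0$. It attains its maximum $\gamma$ at some $u$.

The value of $\kappa$ at a string is an average, with positive weights, of its values at the one-letter inner extensions. So $\kappa=\gamma$ on all inner extensions of $u$. The compact set $\Phi(\partial I_q)$ therefore meets every cylinder in $[u]$, and hence contains $[u]$.

It follows that $\Phi$ maps the clopen set $\Phi^{-1}[u]$ homeomorphically onto $[u]$ and divides the measure of each clopen subset by $\gamma$. Thus $\Gamma_A=\gamma\Gamma_B$. ◇

**Lemma 4.** If $\lambda_A=\lambda_B>1$ and $A\sim B$, then $\partial I_q$ embeds in $\partial I_p$ for all $q\in A$ and $p\in B$.

*Proof:* Group letters into blocks whose length is a common multiple of the periods. We may then assume that both matrices $M,M'$ are primitive, with Perron eigenvalue $\theta$. Scale $r$ so that $\Gamma_A=\Gamma_B$. Since $\theta\Gamma_A=\Gamma_A$, we may also assume that $r_q<r'_p$. Let $S$ be the set of entries of $r$ and $r'$.

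*Splitting claim.* For all large $h$, the following holds. If $i\in A$ and $g_1,\dots,g_m\in S$ have sum $\theta^hr_i$, then the inner strings of length $2h$ from $i$ can be partitioned into sets $V_1,\dots,V_m$ with
$$\sum_{w\in V_j}r_{i\cdot w}=\theta^hg_j .$$
The same holds for $B$.

To prove the claim, let $l>0$ be the left eigenvector with $lr=1$, so that $M^n=\theta^n(rl+o(1))$. By (2), there are an integer $e$ and integer row vectors $b_g$ with $b_gr=\theta^eg$ for all $g\in S$. Put $a_j=b_{g_j}M^{h-e}$. Then, uniformly in $j$,
$$a_jr=\theta^hg_j,\qquad a_j=\theta^h(g_jl+o(1)).$$
Row $i$ of $M^{2h}$ counts the strings to be partitioned according to their final state. Subtract $\sum_ja_j$ from this row to obtain $z$. Since $m=\Theta(\theta^h)$, we have $zr=0$ and $z=o(\theta^{2h})$.

Fix a basis of the lattice of integer vectors orthogonal to $r$. Divide each coordinate of $z$ in this basis into $m$ integers as evenly as possible. This gives $z=\sum_jz_j$ with $z_jr=0$ and $z_j=z/m+O(1)=o(\theta^h)$. For large $h$, the integer vectors $a_j+z_j$ are nonnegative. They sum to row $i$ of $M^{2h}$, and so specify the required partition.

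*Initial step.* In the same way, there is an integer vector $a=\theta^h(r_ql'+o(1))$ with $ar'=\theta^hr_q$, where $l'$ is the normalized left eigenvector of $M'$. Since $r_q<r'_p$, it lies between $0$ and row $p$ of $M'^h$ for large $h$. So there is a set $U(\varepsilon)\subseteq I_p$ of strings of length $h$ with total measure $\mu[\varepsilon]$. Fix an $h$ that is large enough for this step and for the claim.

*Alternation.* Suppose that the strings $w\in I_q$ of length $2jh$ have been given disjoint sets $U(w)\subseteq I_p$ of strings of length $(2j+1)h$, with total measure $\mu[w]$.

The claim for $A$ partitions the extensions of $w$ of length $(2j+2)h$ into sets $V(u)$ of measure $\nu[u]$, one for each $u\in U(w)$. The claim for $B$ then partitions the extensions of $u$ of length $(2j+3)h$ into sets $U(w')$ of measure $\mu[w']$, one for each $w'\in V(u)$. This restores the hypothesis for $j+1$.

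For $x\in\partial I_q$, let $u_j$ be the element of $U(x[2jh])$ with $x[(2j+2)h]\in V(u_j)$. Then $u_j\le u_{j+1}$, and we put $\Psi x=\lim u_j$. The prefix $x[(2j+2)h]$ determines $u_j$, and $u_j$ determines $x[2jh]$. Hence $\Psi$ has distortion at most $3h$. ◇

**Lemma 5.** The relation $A\sim B$ is decidable.

*Proof:* We use the following algorithms for a ring of $S$-integers of a number field [14, Sec. 7.4]. One can decide whether two fractional ideals are proportional, find a multiplier if they are, and compute finitely many generators of the unit group.

Use (2) with a common $\ell$, and normalize $r_q=r'_p=1$. Both groups are then modules over $\mathbb Z[\theta,\theta^{-1}]$ with known generators in $\mathbb Q(\theta)$, and any multiplier $\gamma$ lies in this field. Let $\mathcal O_0$ be its ring of integers, let $\mathcal O=\mathcal O_0[\theta^{-1}]$, and let $n=[\mathcal O_0:\mathbb Z[\theta]]$. Then $\mathcal O$ is a ring of $S$-integers, and $n\mathcal O\subseteq\mathbb Z[\theta,\theta^{-1}]$.

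If $\mathcal O\Gamma_A$ and $\mathcal O\Gamma_B$ are not proportional, the answer is negative. Otherwise, rescale so that both equal $J$. Now $\gamma$ must be a unit of $\mathcal O$, and both $\Gamma_A$ and $\Gamma_B$ lie between $nJ$ and $J$. The units permute the subgroups of the finite group $J/nJ$. It remains to compute the orbit of $\Gamma_B/nJ$ under the generators and test whether it contains $\Gamma_A/nJ$. ◇

### C. A Necessary and Sufficient Condition

We now define when a target component *hosts* a source component, using two auxiliary terms.

- $B$ *absorbs* $A$ if a component below $B$ hosts $A$, or if $B$ hosts $A$ and is not a cycle.
- A multiset $F$ *fits* in a multiset $H$ if the members of $F$ that no member of $H$ absorbs can be assigned to distinct members of $H$ that host them. Different copies count as distinct.

**Definition 3.** $B$ *hosts* $A$ if one of the following holds:

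- **(H1)** $\lambda_A<\lambda_B$, and $B$ absorbs every member of $\mathrm{Ex}(A)$.
- **(H2)** $\lambda_A=\lambda_B>1$, $A\sim B$, and every member of $\mathrm{Ex}(A)$ is hosted by a component below $B$.
- **(H3)** $A$ and $B$ are cycles, and $|B|\cdot\mathrm{Ex}(A)$ fits in $|A|\cdot\mathrm{Ex}(B)$.

The recursion is well founded, since it refers only to components below $A$. Intuitively, a component that absorbs $A$ has room for any finite number of copies of $A$, whereas a cycle carries only one copy along its own loop.

**Lemma 6.** Let $\varphi:T_q\to T_p$ be an encoder, and let $W,U$ be frontiers with $\Phi[W]\subseteq[U]$. Then $c(W)$ fits in $c(U)$.

*Proof:* Call $w$ *settled in* $(A,B)$ if $q\cdot w\in A$ and $p\cdot\varphi(wv)\in B$ for every continuation $v$ that stays in $A$.

Every $w$ with $q\cdot w\in A$ has a settled extension within $A$. Indeed, the output run can change its strongly connected component only a bounded number of times, so we can extend $w$ within $A$ until no further change is possible. The final one contains a cycle because the output is unbounded.

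We will prove the following statement for all encoders and initial states:

$(*)$ If a string is settled in $(A,B)$, then $B$ hosts $A$.

*Step 1: the lemma follows from $(*)$ for the members of $c(W)$.* Let $w\in W$ reach $A$. Extend it within $A$ to a string settled in some $(A,B')$, and then to an infinite string $x$ that stays in $A$. Then $B'$ hosts $A$.

Let $u\in U$ be the prefix of $\Phi x$, and let it reach $B$. The component $B'$ is $B$ or is below $B$. If $B$ does not absorb $A$, then $B'=B$ is a cycle, and $\Phi x$ is the only infinite extension of $u$ that stays in $B$. As $\Phi$ is injective, different such $w$ receive different $u$. This is the required assignment.

*Step 2: proof of $(*)$.* Assume $(*)$ for the components below $A$. By Lemma 1(3), we may take the settled string to be $\varepsilon$. Then $q\in A$, $p\in B$, and $\varphi$ restricts to an encoder $I_q\to I_p$. It has bounded fibers and does not increase length. Hence $\lambda_A^n=O(n\lambda_B^n)$, and so $\lambda_A\le\lambda_B$.

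*Case $\lambda_A<\lambda_B$.* Here $B$ is not a cycle. For each $A'\in\mathrm{Ex}(A)$, some string is settled in $(A',B')$ with $B'$ reachable from $B$. By induction, $B'$ hosts $A'$. Thus (H1) holds.

*Case $\lambda_A=\lambda_B>1$.* By Lemma 3, $A\sim B$, and there is a $u\in I_p$ all of whose infinite inner extensions lie in $\Phi(\partial I_q)$. Choose $w\in I_q$ with $\varphi(w)=u$.

Given $A'\in\mathrm{Ex}(A)$, extend $w$ to a string settled in some $(A',B')$, and then to an infinite string $y$ that stays in $A'$. If $B'=B$, then $\Phi y$ is an inner extension of $u$, although $y\notin\partial I_q$. This contradicts injectivity. So $B'$ is below $B$, and it hosts $A'$ by induction. Thus (H2) holds.

*Case of two cycles.* Put $\ell=|A||B|$, $F=|B|\cdot\mathrm{Ex}(A)$ and $H=|A|\cdot\mathrm{Ex}(B)$. Let $W_n$ and $U_n$ be the sets of exit strings that leave $A$ and $B$, respectively, within $n\ell$ steps. Then $c(W_n)=nF$ and $c(U_n)=nH$.

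Let $\alpha,\beta$ be the infinite inner strings, so that $\Phi\alpha=\beta$. If $x\in[W_n]$, then $|x\wedge\alpha|<n\ell$. By (1), $\varphi(x[n\ell+d])$ is not a prefix of $\beta$. Its length is at most $(n+d)\ell$, so $\Phi[W_n]\subseteq[U_{n+d}]$. By Step 1 and induction, $nF$ fits in $(n+d)H$ for every $n\ge1$.

Take any $a$ members of $F$ that are not absorbed by a member of $H$. Let $b$ be the number of members of $H$ that host at least one of them. Then $na\le(n+d)b$ for all $n$, so $a\le b$. Hall's marriage theorem gives (H3). ◇

**Lemma 7.** If $W,U$ are frontiers and $c(W)$ fits in $c(U)$, then $[W]$ embeds in $[U]$.

*Proof:* We will prove:

$(**)$ If $B$ hosts $A$, then $\partial T_q$ embeds in $\partial T_p$ for $q\in A$ and $p\in B$.

By prefixing connecting paths, it suffices to prove this for one choice of $q$ and $p$.

*Step 1: the lemma follows from $(**)$ for the members of $c(W)$.* Suppose that the component $A$ of $w\in W$ is absorbed by the component $B$ of $u\in U$. Then $u$ has two distinct extensions $u_0,u_1$ of equal length, where $u_0$ ends in $B$ and $u_1$ ends in a host of $A$. This is because the host is below $B$, or is $B$ and is not a cycle. Reserve $[u_1]$ for $[w]$ and replace $u$ by $u_0$, which does not change $c(U)$.

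After treating all absorbed members, use the given assignment for the rest. By $(**)$, the cylinders of $W$ now embed in pairwise disjoint cylinders. For points in different cylinders of $W$, the common prefix has bounded length both before and after the map. So the union of these finitely many embeddings is an embedding.

*Step 2: proof of $(**)$.* Assume $(**)$ for the components below $A$, and fix one embedding for each relevant pair of states.

*Case (H1).* A *block* from a state of $A$ is an inner string of length $n$, or an exit string that leaves $A$ within $n$ steps. There are $O(n\lambda_A^n)$ blocks. For a suitable $n$, the blocks from each state can therefore be mapped injectively to the loops of length $n$ at $p$.

Every $x\in\partial T_q$ factors uniquely, either into infinitely many inner blocks, or into finitely many inner blocks, an exit block and a tail. Replace each block by its loop. By (H1) and induction, the tail can be mapped by a fixed embedding into $\partial T_p$.

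If two strings first differ in their $j$th block, so do their images. If all their blocks agree, their tails and the images of the tails start at positions that differ by a bounded amount. Hence the map is an embedding.

*Case (H2).* Take the embedding of Lemma 4 and prefix a sufficiently long inner path, changing $p$ if necessary. This gives an embedding $\Psi:\partial I_q\to\partial I_p$ with $|\Psi x\wedge\Psi y|\ge|x\wedge y|$. The map $\psi(x[n])=(\Psi x)[n]$ is then well defined on $I_q$ and has bounded fibers.

Let $h$ be at least the number of target states. For an exit string $z$, let $v_z$ be its longest inner prefix whose length is a multiple of $h$. For each $u$, there are $O(\lambda_A^h)$ exit strings with $\psi(v_z)=u$, while $u$ has $\Omega(\lambda_A^{2h})$ inner continuations of length $2h$. The constants depend on neither $u$ nor $h$. Fix $h$ so large that these exit strings can be given distinct continuations $m_z$. Put
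$$z'=\psi(v_z)\,m_z\,\pi_z,$$
where $|\pi_z|\le h$ and $\pi_z$ leads to a component below $B$ that hosts the component of $z$.

If $|v_z|=jh$, then $z'$ leaves $B$ at a step in $((j+2)h,(j+3)h]$. Strings $z'$ with different $j$ thus leave $B$ at different steps, and those with equal $j$ differ within their first $(j+2)h$ letters. So the cylinders $[z']$ are pairwise disjoint, and they are disjoint from $\partial I_p$.

Define $\Theta=\Psi$ on $\partial I_q$, and let $\Theta$ map each $[z]$ into $[z']$ by the fixed embedding of the tails. Both $|z|$ and $|z'|$ equal $|v_z|+O(1)$, so the distortion within each $[z]$ is uniformly bounded.

It remains to compare distinct $x,y$ that do not lie in a common $[z]$. For $x\in[z]$, put $n_x=|v_z|$ and choose an infinite inner extension $\hat x$ of $v_z$. For inner $x$, put $n_x=\infty$ and $\hat x=x$. Then $x$ agrees with $\hat x$, and $\Theta x$ with $\Psi\hat x$, on the first $n_x$ letters. By disjointness of the cylinders, both $|x\wedge y|$ and $|\Theta x\wedge\Theta y|$ are at most $\min(n_x,n_y)+O(1)$. Consequently,
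$$|x\wedge y|=\min(n_x,n_y,|\hat x\wedge\hat y|)+O(1),$$
$$|\Theta x\wedge\Theta y|=\min(n_x,n_y,|\Psi\hat x\wedge\Psi\hat y|)+O(1).$$
Since $\Psi$ is an embedding, so is $\Theta$.

*Case (H3).* Define $\ell,W_1,U_1$ as in Lemma 6. Step 1 and induction give an embedding $\Psi:[W_1]\to[U_1]$. Let $a,b$ be the inner loops of length $\ell$ at $q,p$. Map $a^\omega$ to $b^\omega$, and map $a^jx$ to $b^j\Psi x$ for $x\in[W_1]$.

For two strings with the same $j$, the distortion is that of $\Psi$. Otherwise, both common prefixes have length in $[j\ell,(j+1)\ell)$, where $j$ is the smaller exponent. ◇

**Theorem 1.** For states $q,p$ of two live deterministic finite automata, the following are equivalent and decidable:

1. There is an encoder $T_q\to T_p$.
2. $\mathrm{En}(q)$ fits in $\mathrm{En}(p)$.
3. There is a bi-Lipschitz embedding $\partial T_q\to\partial T_p$.

*Proof:* Apply Lemmas 6 and 7 to the frontiers defining $\mathrm{En}(q)$ and $\mathrm{En}(p)$. They give $1\Rightarrow2\Rightarrow3$, and Lemma 1 gives $3\Rightarrow1$.

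To decide condition 2, evaluate Definition 3 for all pairs, starting with the lowest source components. This requires only comparisons of real algebraic numbers, finite matchings, and Lemma 5. ◇

**Theorem 2.** Let $G$ be live and without unobservable cycles. The function $D_{R,k}$ admits a reversible concealing strategy if and only if the initial state $q_0$ of $G_d$ survives in $G_c$ and $\mathrm{En}_{G_d}(q_0)$ fits in $\mathrm{En}_{G_c}(q_0)$. This condition is decidable. When it holds, a finite-state strategy and a finite-state decoder can be computed.

*Proof:* The characterization and decidability follow from Lemma 2 and Theorem 1.

Suppose that the condition holds. By Theorem 1 and Lemma 1, some encoder $\varphi$ deletes the first $\Delta$ events and no others. For an output $u$, write the set of inputs of length $|u|+\Delta$ that produce $u$ as $zY$, where $z$ is their longest common prefix. Call $(q_0\cdot z,\,Y,\,q_0\cdot u)$ the *type* of $u$. By Lemma 1(2), only finitely many types occur.

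A *move* at a type $(q,Y,p)$ assigns a letter of $G_c$ enabled at $p$ to each string $yt\in T_q$ with $y\in Y$ and $t\in E_o$. If the strings assigned to a letter $b$ form a nonempty set $z'Y'$ with longest common prefix $z'$, the *successor* for $b$ is $(q\cdot z',Y',p\cdot b)$. The types of $\varphi$ form a finite set that contains the initial type, and each of them has a move whose successors all lie in the set.

Conversely, any finite set with this property, with one such move chosen per type, defines a finite-state encoder. After buffering the first $\Delta$ events, the defender stores the current type and the member of $Y$ that actually occurred. The operator stores only the type, and appends $z'$ to the decoded prefix upon receiving $b$. The undecoded suffix belongs to $Y$, so (1) holds.

Enumerating $\Delta$ and the finite sets of types therefore finds the required machines. ◇

**Example 1.** Let $G$ have the transitions $x_0\xrightarrow{a}x_0$, $x_0\xrightarrow{b}1$, $1\xrightarrow{b}1$, $x_0\xrightarrow{s}2$ and $2\xrightarrow{c}2$, and let $R=E_o=\{a,b,c\}$. Replacing $c$ by $b$ conceals $s$.

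For $k=1$, the initial cycle has two exits in $G_d$ but only one in $G_c$. Condition (H3) fails, and no concealing strategy is reversible. For $k=2$, the initial cycle of $G_c$ has the two exits $ab$ and $bb$, and (H3) holds. Indeed, the defender can output $aa$ for $a$, $ab$ for the first $c$, and $bb$ otherwise. ◇

**Example 2.** Let $G$ move from $x_0$ by $sa$ to a component $A$, and by $b$ to a component $B$, with matrices
$$M_A=\begin{pmatrix}4&1\\1&0\end{pmatrix},\qquad M_B=\begin{pmatrix}3&2\\2&1\end{pmatrix}.$$
Give all transitions in $A$ and $B$ distinct observable labels, and take $R=E_o$ and $k=1$. Both eigenvalues equal $\lambda=2+\sqrt5$. Hence, for some $d$ and all $n$, the language $N$ has at least as many strings of length $n+d$ as $L$ has of length $n$. Counting gives no obstruction.

By Theorem 2, a reversible concealing strategy exists exactly when $A\sim B$. The eigenvectors are $(\lambda,1)$ and $(\tau,1)$, where $\tau=(1+\sqrt5)/2$. So $\Gamma_A=\mathbb Z[\sqrt5]$ and $\Gamma_B=\mathbb Z[\tau]$. Only the second group is closed under multiplication by $\tau$, and this property is invariant under scaling. Therefore no strategy exists, whatever its delay and memory. If $A$ is replaced by a relabeled copy of $B$, one does exist. ◇

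**Remark 1.** For fixed $k$, the test in Theorem 2 takes time polynomial in the size of $G_d$, apart from the calls to Lemma 5. Multiplicities are stored in binary, and fitting is a maximum-flow problem. Lemma 5 is needed only for components with equal growth rates greater than one. The diagnoser itself may be exponentially larger than $G$.

**Remark 2.** An insertion in [3] outputs $et$, so it retains the true event $t$. The unconstrained function of [3, Remark 3] therefore lies between $D_{E_o,1}$ and $D_{E_o,2}$. For that function, Theorem 2 gives a sufficient condition with $k=1$ and a necessary condition with $k=2$, but not an exact test.

## V. Defensive Functions with Event-Dependent Constraints

In this section, we show that protecting part of each observation changes the nature of the problem. For nonnegative $n\times n$ matrices $M_1,M_2$ and $v\in\{1,2\}^*$, let $M_v$ be the corresponding product, and let $\|M_v\|$ be the sum of its entries. The *joint spectral radius* is $\varrho=\lim_h\max_{|v|=h}\|M_v\|^{1/h}$. The pair $M_1/m,M_2/m$ is asymptotically stable under arbitrary switching exactly when $\varrho<m$ [15].

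**Proposition 1.** Given nonnegative integer matrices $M_1,M_2$ and an integer $m\ge2$, one can construct a system and a replacement-only defensive function that admits a reversible concealing strategy if and only if $\varrho<m$.

*Proof:* Observable events are pairs $(i,j)$ of a *mode* $i\in\{1,2\}$ and a *tag* $j$. The defender may change the tag but not the mode. The states are $x_0,1,\dots,n$ and $z$, with these transitions:

- From $y$ to $y'$, for $y,y'\in\{1,\dots,n\}$, there are $M_i(y,y')$ transitions of mode $i$. Each has its own tag, greater than $m$.
- Each $y\in\{1,\dots,n\}$ moves to $z$ by $(1,0)$ and by $(2,0)$.
- The state $z$ has a loop $(i,j)$ for each mode $i$ and each $1\le j\le m$.
- The state $x_0$ moves to each $y\in\{1,\dots,n\}$ by $s$, and to $z$ by a non-secret unobservable event.

Thus $N$ consists of all strings with tags in $\{1,\dots,m\}$. Put $a(v)=\|M_v\|/m^{|v|}$.

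*Necessity:* Let $C$ bound the fibers of the strategy, and fix a mode sequence $v$ of length $h+1$. It is carried by $m^{h+1}$ strings of $N$. For $1\le j\le h$, it is carried by $\|M_{v[j]}\|m^{h-j}$ strings of $L$ that have tag $0$ at step $j+1$. Hence $\sum_{j=1}^ha(v[j])\le Cm$.

We conclude by the standard argument that summability implies exponential stability. The last inequality gives $a\le Cm$ on nonempty strings. Submultiplicativity then gives $a(v[h])\le Cm\,a(v[j])$ for each $1\le j\le h$. Summing over $j$ yields $h\,a(v[h])\le(Cm)^2$. Thus $a<1$ on all strings of some length, and $\varrho<m$.

*Sufficiency:* Until the system enters $z$, cut the observation into blocks of $h$ events, with the last block ending at tag $0$. Treat an immediate start in $z$ as one more possible first block, of length zero. Given the $h$ modes $v$ from the start of a block, at most $1+\sum_{j=0}^h\|M_{v[j]}\|$ blocks are possible. Since $\varrho<m$ and $m\ge2$, this number is at most $m^h$ for large $h$.

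The defender outputs tag $1$ for the first $h$ steps. In each later period of $h$ steps, its tags encode the block of the preceding period, whose modes the operator already knows. After encoding the last block, it copies the tags generated in $z$, with lag at most $2h$. This strategy is concealing and reversible. ◇

## VI. Conclusions

We have determined when free deletions and replacements can conceal a secret event from an unaware eavesdropper without losing any observation for the operator. Growth rates alone do not answer this question. Components of equal exponential growth are further distinguished by an ideal class, and cycles by the frequencies of their exits. The resulting condition is decidable, and finite memory suffices whenever it holds. For event-dependent constraints, any general decision procedure would also decide the stability of pairs of nonnegative rational matrices.
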